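# Learning Dynamics of Less-Informed Publishers: A Sharp Noise Threshold for Stabilizing Anonymous Generative Search Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative search platforms cite their sources, and publishers edit their documents in order to be cited. Dekel et al. (2026) showed that the resulting dynamics can cycle under standard mechanisms, and asked whether less-informed publishers may lead to more stable ecosystems. We answer this question for publishers who control their embeddings only up to independent noise of scale $\sigma$. Consider $n$ publishers with quadratic editing costs, uniformly random initial documents in a fixed dimension $p$, and noise satisfying a smoothness condition (logistic noise, for example).

If $\sigma\gg n^{-1/(p+4)}$, then with high probability *every* anonymous mechanism induces a game with a unique equilibrium. The retriever, the generator and the attribution rule may all be arbitrary. Best-response dynamics from the initial documents converge to this equilibrium in any order that keeps giving everyone a turn, no-regret dynamics converge to it on average, and its total editing cost vanishes.

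The exponent is sharp. If $\sigma\ll n^{-1/(p+4)}$, then for some generator with winner-takes-all attribution, with high probability no best-response path from the initial documents approaches an equilibrium. Hiding the question or the rivals' initial documents does not restore convergence. In contrast, ranking-based mechanisms are stable as soon as $\sigma\gg n^{-1/(p+2)}$. In the worst case, generation is therefore strictly harder to stabilize than ranking.

## 1 Introduction

A generative AI (GenAI) search platform retrieves documents, composes a response from them, and cites some of them. Citations bring traffic, so publishers have a reason to edit their documents toward the response. The response is itself computed from the documents, so each edit can move the target at which the other publishers aim.

Dekel et al. (2026) modeled this interaction as a game and asked when the publishers' learning dynamics must converge. With a centroid standing in for the language model, they obtain a guarantee in one case: linear attribution, with every document in the context. They exhibit non-convergent dynamics for winner-takes-all attribution, for softmax attribution, and for linear attribution with top-$k$ retrieval. They close by asking whether less-informed publishers may make the ecosystem more stable.

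We show that one kind of ignorance stabilizes all anonymous mechanisms at once, and we determine how much of it is needed. In our model, a publisher does not know exactly where the platform will embed her document. When the initial documents are dense, the required uncertainty tends to zero as the number of publishers grows. Apart from anonymity we assume nothing about the platform, so discontinuous retrievers and black-box generators are covered.

The following heuristic explains the threshold. At noise scale $\sigma$, a publisher is hard to distinguish from about $M\approx n\sigma^p$ neighbors. Her expected attribution is therefore $O(1/M)$, and her optimal edit has length $O(1/(M\sigma))$. The platform cannot detect one such edit, but it can measure the *average* edit of $M$ publishers to accuracy $\sigma/\sqrt M$. A generator can thus react to the edits it provokes when $1/(M\sigma)\gg\sigma/\sqrt M$, that is, when $n\sigma^{p+4}\ll1$.

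We make three contributions.

- We give an explicit condition, for any number of publishers and any dimension, under which smooth embedding noise stabilizes every anonymous mechanism (Theorem 1). It yields a unique coarse correlated equilibrium and geometric convergence of approximate best responses from the initial documents. It also yields convergence of all $\varepsilon$-better-response dynamics from those documents, for $\varepsilon$ above an explicit small value. For random initial documents in fixed dimension, the condition holds when $\sigma\gg n^{-1/(p+4)}$.
- We prove that this exponent cannot be improved (Theorem 2). Below it, a suitable generator keeps the response oscillating under every order of best responses, even when the initial documents are private.
- We prove that $\sigma\gg n^{-1/(p+2)}$ suffices for ranking-based mechanisms (Theorem 3). This quantifies the difference between exogenous and endogenous reference points that Dekel et al. emphasize.

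## 2 Related Work

**Stability in Search and GenAI Ecosystems.** Convergence guarantees for competing publishers usually come from a particular choice of mediator. Examples are the Shapley mediator (Ben-Porat and Tennenholtz 2018), linear ranking (Madmon et al. 2025a), and proportional ranking with a concave activation (Madmon et al. 2025b). Dekel et al. (2026) extend the guarantee for linear ranking to full-context centroid generators. Xu, Guo, and Xiong (2026) and Zhang, Wang, and Li (2026) design platform policies against citation-seeking edits in Stackelberg models. We leave the mechanism arbitrary and vary the publishers' information.

**Noise and Incentives.** The idea that enough noise gives a contest a pure equilibrium goes back to Lazear and Rosen (1981). In strategic classification, noise can improve equilibrium outcomes (Braverman and Garg 2020) and restore stable points (Jagadeesan, Mendler-Dünner, and Hardt 2021). Closest in spirit, Sahoo and Wager (2022) obtain a unique equilibrium for agents competing under a threshold policy when the noise is large enough. These works concern specified decision rules. Our noise level vanishes with $n$ and works for all anonymous rules.

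**Influence in Large Games.** Noise makes most individuals in a large population nearly powerless (Fudenberg, Levine, and Pesendorfer 1998; Al-Najjar and Smorodinsky 2000). Peretz, Schreiber, and Schulte-Geers (2020) determine the largest influence of one player in a perturbed anonymous game. Small influence gives approximate equilibria (Azrieli and Shmaya 2013) and approximate truthfulness (McSherry and Talwar 2007). It does not by itself give convergence: in Theorem 2, the reward from any single edit vanishes, yet the response oscillates by a constant amount.

Our influence bounds use the clone decomposition of Feldman, McMillan, and Talwar (2021), from privacy amplification by shuffling. The passage from these bounds to uniqueness and convergence follows the traditions of monotone games (Rosen 1965) and diagonal dominance (Gabay and Moulin 1980).

## 3 Preliminaries

**Equilibria.** Consider a game with players $N=\{1,\dots,n\}$, profile space $X$, and utilities $u_i$. The *available gain* of player $i$ at $x$ is
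$$G_i(x):=\sup_v u_i(v,x_{-i})-u_i(x).$$
A profile is an **$\varepsilon$-pure Nash equilibrium** ($\varepsilon$-PNE) if $G_i(x)\le\varepsilon$ for all $i$, and a **PNE** if this holds with $\varepsilon=0$. A distribution over $X$ is a **coarse correlated equilibrium** (CCE) if $\mathbb E\,u_i(x)\ge\mathbb E\,u_i(v,x_{-i})$ for all $i$ and $v$. Mixed and correlated equilibria are CCEs.

**Dynamics.** In **$\varepsilon$-better-response dynamics**, one player at a time makes a move that gains her more than $\varepsilon$. They converge if they reach an $\varepsilon$-PNE.

For $\theta\in(0,1]$, a **$\theta$-response** of player $i$ at $x$ is a move that gains at least $\theta G_i(x)$. Thus a $1$-response is a best response. In **$\theta$-response dynamics**, players make $\theta$-responses one at a time, in an arbitrary order. We divide time into consecutive **rounds**, each ending as soon as every player has had a turn in it.

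A sequence of profiles has **no regret** if, for every $i$,
$$\sup_v\sum_{t\le T}\big[u_i(v,x^{(t)}_{-i})-u_i(x^{(t)})\big]\le o(T).$$

**Asymptotics.** We write $a\ll b$ when $a/b\to0$ as $n\to\infty$. An event holds *with high probability* if its probability tends to one.

## 4 The Model

We retain the actions and costs of Dekel et al. (2026). Publisher $i$ has an initial document $x_0^i\in\mathcal V:=[0,1]^p$ and a cost factor $\lambda_i>0$. She chooses $x_i\in\mathcal V$ and pays $\lambda_i\|x_i-x_0^i\|^2/p$. Write $x_0$ for the initial profile, $\mu_i:=\lambda_i/p$, and $\mu:=\min_i\mu_i$.

The new ingredient is that the platform works with the embeddings
$$Y_i=x_i+\sigma\xi_i,$$
where the $\xi_i$ are i.i.d. and are never observed by the publishers. The noise may describe an opaque encoder. A platform can also create it by perturbing the embeddings afresh for each question. Setting $\sigma=0$ recovers complete information.

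**Definition 1.** An **anonymous mechanism** is a measurable map $r:(\mathbb R^p)^n\to\Delta_n$, where $\Delta_n$ is the probability simplex, such that permuting the embeddings permutes the attribution scores in the same way.

Here $r_i(Y)$ is the attribution of publisher $i$, averaged over the question and over the platform's internal randomness. Any pipeline of retrieval, generation and attribution that ignores the publishers' identities defines such a map. Utilities are
$$u_i(x):=R_i(x)-\mu_i\|x_i-x_0^i\|^2,\qquad R_i(x):=\mathbb E_x[r_i(Y)],$$
and the **publishers' welfare** is $\sum_iu_i(x)\le1$.

For example, the generator of Dekel et al. returns
$$y=\frac\alpha k\sum_{j\in S_k}Y_j+(1-\alpha)z,\tag{1}$$
where $S_k$ indexes the $k$ embeddings nearest to the question and $z\in\mathcal V$ is the platform's own belief. Their **argmax** attribution divides the unit of attribution equally among the embeddings nearest to $y$. Their softmax and linear attributions are smooth alternatives. When applying these rules, we first project the embeddings onto $\mathcal V$, and we break retrieval ties uniformly. All the resulting mechanisms are anonymous.

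**Definition 2.** The noise is **regular** if it has a positive $C^2$ density $f$ on $\mathbb R^p$ with $\|\nabla f\|\le f$ and $\|\nabla^2f\|\le f$, the latter in operator norm.

Independent logistic coordinates of scale $\sqrt p$ are regular. Gaussian noise is not. However, the two inequalities survive convolution, so a platform can make any noise regular by adding independent logistic noise to it.

**Definition 3.** The **thickness** of the ecosystem is
$$M:=\max\Big\{1,\ \min_{v\in\mathcal V}\big|\{i:\|x_0^i-v\|\le\sigma\}\big|\Big\}.$$
For $\sigma>0$ we put
$$\rho:=\min\{1,15/M\},\qquad \kappa:=\frac{\sqrt\rho}{\mu\sigma^2}.$$

None of these quantities depends on the mechanism.

## 5 Learning Dynamics of Less-Informed Publishers

All proofs appear in Appendix B and use the lemmas of Appendix A.

### 5.1 Complete Information

We first note that a large population does not stabilize the ecosystem on its own.

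**Observation 1.** *Fix $p$, $\alpha\in(0,1]$, and a uniform cost factor $\lambda\in(0,1/2]$. Let $\sigma=0$, and use generator (1) with $k=n$ and argmax attribution. If the initial documents are i.i.d. uniform, then with high probability the game has no PNE.*

### 5.2 Arbitrary Anonymous Mechanisms

Our main result shows that thickness and noise together remove this obstacle. We have not optimized the constants.

**Theorem 1.** *Suppose the noise is regular and $\kappa\le10^{-3}$. Then the following hold for every anonymous mechanism.*

*(a) The game has a unique PNE $\bar x$, and the point mass at $\bar x$ is its only CCE. Every no-regret sequence satisfies $\frac1T\sum_{t\le T}\|x^{(t)}-\bar x\|\to0$.*

*(b) Let $1000\kappa\le\theta\le1$. After $m$ rounds, any $\theta$-response dynamics starting at $x_0$ are at an $\varepsilon$-PNE with $\varepsilon=(1-\theta/8)^{2m}/(2\mu\sigma^2)$. If every publisher has infinitely many turns, the profiles converge to $\bar x$.*

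*(c) Let $g:=2\rho^2/(\mu\sigma^2)$. For every $\varepsilon\ge1000\kappa g$, all $\varepsilon$-better-response dynamics starting at $x_0$ converge.*

*(d) From any starting profile, best-response dynamics in which each publisher has exactly one turn per round converge to $\bar x$.*

*(e) The publishers' welfare at $\bar x$ is at least $1-\kappa/4$. The laws of $Y$ at $\bar x$ and at $x_0$ are within total variation distance $\kappa/4$.*

By (e), users see nearly the same distribution of responses and cited publishers as they would on the same noisy platform with non-strategic publishers.

The proof does not use a potential function. Anonymity bounds the *total* effect of one edit on the incentives of all other publishers. As a result, $\sum_i\sqrt{G_i}$ decreases along the dynamics in (b), whatever the order of moves.

**Corollary 1.** *Fix $p$, a regular noise distribution, and a positive lower bound on the cost factors. Draw the initial documents i.i.d. from a fixed density that is bounded away from zero on $\mathcal V$. If $n^{-1/(p+4)}\ll\sigma\le1$, then with high probability*
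$$\kappa=O\big((n\sigma^{p+4})^{-1/2}\big)=o(1),$$
*and Theorem 1 applies to all anonymous mechanisms simultaneously.*

In particular, every mechanism of Dekel et al. becomes stable in the sense of Theorem 1, for all context sizes, retrieval weights and temperatures.

In (c), $g$ bounds the gains available along the dynamics. In the setting of Corollary 1 with fixed $\sigma$, we have $g=O(n^{-2})$, while the required $\varepsilon$ is $O(n^{-5/2})$.

Noise cannot exclude cycles of arbitrarily small improvements. Take $n=2$ and $p=1$. Since $R_1+R_2=1$, the two utilities have opposite cross-derivatives. If these are nonzero at an interior PNE $\bar x$, a Taylor expansion shows that the four profiles $\bar x+(\pm t,\pm t)$ form an improvement cycle for small $t$ (see Ewerhart 2020).

### 5.3 Below the Threshold

The next theorem shows that the exponent in Corollary 1 is optimal. The failure occurs for every order of moves, and it is visible to users.

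**Theorem 2.** *Fix $p$, a uniform cost factor $\lambda>0$, and any noise distribution. Let $0\le\sigma\ll n^{-1/(p+4)}$. For all large $n$ there is a randomized generator that, together with argmax attribution, forms an anonymous mechanism with the following property. With high probability over i.i.d. uniform initial documents, all best-response dynamics starting at $x_0$ satisfy:*

*(a) No profile visited, and no limit point of these profiles, is a PNE.*

*(b) In every round, for one of two fixed disjoint balls, the probability that the response lies in that ball varies by at least $c$. Here $c>0$ is an absolute constant.*

The generator measures how strongly publishers have gathered around each of two locations. It then shifts its responses between the locations, so that the two measurements chase each other around a square. The argument uses only aggregate statistics, and so it survives other forms of ignorance.

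**Corollary 2.** *In the setting of Theorem 2, suppose that publishers do not know the question, and that each knows only her own initial document. A strategy is then a measurable map from initial documents to published documents. Best-response dynamics on strategies, started from the identity maps, satisfy conclusion (b) for all large $n$, with probabilities taken also over the initial documents.*

### 5.4 Ranking-Based Mechanisms

In classical search, the score of a document does not depend on the other documents.

**Definition 4.** A mechanism is **ranking-based** if it has the following form. Independently of $Y$, it draws a context $\Gamma$ (such as the question) and, independently of $\Gamma$, i.i.d. seeds $\zeta_i$. It sorts the publishers by scores $\phi(Y_i,\zeta_i,\Gamma)$, breaking ties uniformly. It then divides the attribution equally among the top $L(\Gamma)$ publishers.

This class contains the probability ranking principle and softmax ranking (use Gumbel seeds). It also contains ranked lists with any nonincreasing position weights (use a random $L$).

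**Theorem 3.** *For ranking-based mechanisms, parts (a)–(d) of Theorem 1 hold with $\kappa$ replaced everywhere by $\rho/(\mu\sigma^2)$. In the setting of Corollary 1, they therefore hold with high probability whenever $n^{-1/(p+2)}\ll\sigma\le1$.*

Take regular noise, a uniform cost factor, uniform initial documents, and
$$n^{-1/(p+2)}\ll\sigma\ll n^{-1/(p+4)}.$$
With high probability, every ranking-based ecosystem is then stable, while some generative ecosystem oscillates forever.

## 6 Concluding Remarks

Less-informed publishers can make a GenAI ecosystem stable, but the kind of missing information matters. Uncertainty about the question or about rivals does not suffice for all mechanisms. In a dense ecosystem, vanishing regular noise in the embeddings does, and $n^{-1/(p+4)}$ is its threshold scale.

The results have limits. The threshold decays slowly in high dimension, and Theorem 2 shows that this is unavoidable for a guarantee covering all generators. Equilibrium edits in the stable regime are small, so the noise also discourages edits that a platform might welcome. Finally, Theorem 2 concerns a worst-case generator. We have not determined the threshold for the centroid generator (1), which may be lower.

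## References

Al-Najjar, N.; and Smorodinsky, R. 2000. Pivotal players and the characterization of influence. *Journal of Economic Theory* 92.

Azrieli, Y.; and Shmaya, E. 2013. Lipschitz games. *Mathematics of Operations Research* 38.

Ben-Porat, O.; and Tennenholtz, M. 2018. A game-theoretic approach to recommendation systems with strategic content providers. *NeurIPS*.

Braverman, M.; and Garg, S. 2020. The role of randomness and noise in strategic classification. arXiv:2005.08377.

Dekel, S.; Madmon, O.; Tennenholtz, M.; and Kurland, O. 2026. Learning dynamics of strategic publishers in generative AI ecosystems. arXiv:2607.25514.

Ewerhart, C. 2020. Ordinal potentials in smooth games. *Economic Theory* 70.

Feldman, V.; McMillan, A.; and Talwar, K. 2021. Hiding among the clones: A simple and nearly optimal analysis of privacy amplification by shuffling. *FOCS*.

Fudenberg, D.; Levine, D.; and Pesendorfer, W. 1998. When are nonanonymous players negligible? *Journal of Economic Theory* 79.

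Gabay, D.; and Moulin, H. 1980. On the uniqueness and stability of Nash equilibria in noncooperative games. In *Applied Stochastic Control in Econometrics and Management Science*.

Jagadeesan, M.; Mendler-Dünner, C.; and Hardt, M. 2021. Alternative microfoundations for strategic classification. *ICML*.

Lazear, E.; and Rosen, S. 1981. Rank-order tournaments as optimum labor contracts. *Journal of Political Economy* 89.

Madmon, O.; Pipano, I.; Reinman, I.; and Tennenholtz, M. 2025a. The search for stability: Learning dynamics of strategic publishers with initial documents. *JAIR*.

Madmon, O.; Pipano, I.; Reinman, I.; and Tennenholtz, M. 2025b. On the convergence of no-regret dynamics in information retrieval games with proportional ranking functions. *ICLR*.

McSherry, F.; and Talwar, K. 2007. Mechanism design via differential privacy. *FOCS*.

Peretz, R.; Schreiber, A.; and Schulte-Geers, E. 2020. The Lipschitz constant of perturbed anonymous games. arXiv:2004.14741.

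Rosen, J. B. 1965. Existence and uniqueness of equilibrium points for concave $n$-person games. *Econometrica* 33.

Sahoo, R.; and Wager, S. 2022. Policy learning with competing agents. arXiv:2204.01884.

Xu, C.; Guo, Z.; and Xiong, C. 2026. Mechanism design for generative engines: From exploitation toward win-win outcomes. arXiv:2608.11390.

Zhang, L.; Wang, J.; and Li, B. 2026. Who gets cited? A game-theoretic approach to generative engine optimization. arXiv:2612.00972.

## Appendix A: Auxiliary Results

In this appendix the noise is regular and $\sigma>0$. To treat Theorems 1 and 3 together, let $\iota:=\sqrt\rho$ for Theorem 1 and $\iota:=\rho$ for Theorem 3, and write $\kappa=\iota/(\mu\sigma^2)$. In both cases $1/M\le\rho\le\iota$.

Let $f_v(y):=\sigma^{-p}f((y-v)/\sigma)$ and $s_v:=\sigma\nabla_vf_v/f_v$. Regularity gives $\|s_v\|\le1$ and $f_w\ge e^{-\|v-w\|/\sigma}f_v$. It also justifies differentiating twice under the integral sign. Writing $s_i:=s_{x_i}(Y_i)$, we have, for every bounded measurable $A$,
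$$\nabla_i\,\mathbb E_x[A(Y)]=\sigma^{-1}\,\mathbb E_x[A(Y)s_i],\qquad \mathbb E_x[s_i]=0.\tag{2}$$
Since $r_i\ge0$, we also have
$$\|\nabla_iR_i\|\le R_i/\sigma,\qquad\|\nabla_i^2R_i\|\le R_i/\sigma^2.\tag{3}$$

Let $B_i:=\{v\in\mathcal V:\|v-x_0^i\|\le\sigma\}$ and $B:=\prod_iB_i$. Publisher $i$ is *away* if $x_i\notin B_i$. A profile is *crowded* if $\rho=1$ or at most $M/2$ publishers are away. Every profile in $B$ is crowded.

### A.1 Hiding in the Crowd

**Lemma 1.** *Fix a profile $x$, a publisher $j$, and a pool of $m-1$ other publishers whose documents lie within $t\sigma$ of $x_j$, where $t>0$. Then $Y$ can be generated together with a random set $C$, consisting of $j$ and some members of the pool, such that:*

- *given $C$, all the embeddings are independent, and those indexed by $C$ have density $f_{x_j}$;*
- *$R_j(x)\le\mathbb E[1/|C|]\le e^t/m$.*

*Proof.* Let $q=e^{-t}$. Each pool member $l$ satisfies $f_{x_l}\ge qf_{x_j}$. Independently for each $l$, with probability $q$ put $l$ in $C$ and draw $Y_l$ from $f_{x_j}$. Otherwise draw $Y_l$ from $(f_{x_l}-qf_{x_j})/(1-q)$.

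Given $C$, anonymity gives all members of $C$ the same expected attribution, which is therefore at most $1/|C|$. Finally, $|C|-1$ is binomial with parameters $m-1$ and $q$, so $\mathbb E[1/|C|]=(1-(1-q)^m)/(qm)$. ∎

We call $C$ a *clone set* of $j$. Suppose $x$ is crowded and $\rho<1$. Then every point of $\mathcal V$ has at least $M/2$ documents within distance $2\sigma$. Since $2e^2\le15$, we obtain two facts.

- **(C1)** For all $j$ and $v\in\mathcal V$, publisher $j$ has a clone set in $(v,x_{-j})$ with $\mathbb E[1/|C|]\le\rho$. In particular, $R_j(v,x_{-j})\le\rho$.
- **(C2)** Any two publishers $i\ne j$ have disjoint, independent clone sets $C_i,C_j$ in $x$, each with expected reciprocal size at most $4\rho$.

For (C2), choose disjoint pools of size $\lfloor M/4\rfloor-1$ that avoid $i$ and $j$, and note that $\lfloor M/4\rfloor\ge M/8$. If $\rho=1$, both facts hold with empty pools.

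**Lemma 2.** *Let $x$ be crowded. Fix a publisher $j$, a unit vector $\nu$, and measurable functions $w_i:\mathbb R^p\to[-1,1]$. For $i\neq j$ put $I_i:=|\mathbb E_x[r_i(Y)\,w_i(Y_i)\,(s_j\cdot\nu)]|$. Then*
$$\sum_{i\ne j}I_i\le4\iota,\qquad\max_{i\ne j}I_i\le16\rho\iota.\tag{4}$$
*Moreover, for all $h=(h_1,\dots,h_n)\in(\mathbb R^p)^n$,*
$$\sum_i\sum_{l\ne i}\mathbb E_x\big[r_i(Y)(s_i\cdot h_i)(s_l\cdot h_l)\big]\le\iota\|h\|^2.\tag{5}$$

*Proof for general mechanisms.* Take the clone set $C$ of $j$ from (C1), and let $\Lambda:=\sum_{l\in C}s_{x_j}(Y_l)\cdot\nu$. Given $C$, the summands are independent, centered and bounded by one. Hence $\mathbb E[\,|\Lambda|\mid C]\le\sqrt{|C|}$.

Fix $i\ne j$. Permuting $C\setminus\{i\}$ preserves both the conditional law of $Y$ and the value of $r_i(Y)w_i(Y_i)$. In $I_i$ we may therefore replace $s_j\cdot\nu$ by the average of $s_{x_j}(Y_l)\cdot\nu$ over $l\in C\setminus\{i\}$. This average has absolute value at most $2(|\Lambda|+1)/|C|$, a bound that does not depend on $i$. Since $\sum_ir_i=1$,
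$$\sum_{i\ne j}I_i\le\mathbb E\,\frac{2(|\Lambda|+1)}{|C|}\le4\,\mathbb E\,|C|^{-1/2}\le4\sqrt\rho.$$

For the second bound, use (C2) and define $\Lambda$ from $C_j$. Averaging first over $C_j$ and then over $C_i$ gives
$$I_i\le\mathbb E\,\frac{r_i|\Lambda|}{|C_j|}\le\mathbb E\,\frac{|\Lambda|}{|C_i||C_j|}\le4\rho\sqrt{4\rho}.$$

For (5), let $Z_i:=s_i\cdot h_i$ and $Z:=\sum_iZ_i$. By independence, $\mathbb EZ^2\le\|h\|^2$. The left side of (5) equals $\mathbb E\sum_ir_iZ_i(Z-Z_i)$. By Cauchy–Schwarz, Jensen's inequality and (C1), it is at most
$$\mathbb E\Big[Z\sum_ir_iZ_i\Big]\le\|h\|\Big(\sum_i\mathbb E[r_iZ_i^2]\Big)^{1/2}\le\sqrt\rho\,\|h\|^2.$$

*Proof for ranking-based mechanisms.* Break ties with additional i.i.d. uniform seeds. Consider the quantity $L^{-1}\mathbf 1\{i\text{ is in the top }L\}$. Deleting $j$ from the list raises it by
$$\Pi_{ij}:=L^{-1}\mathbf 1\{j\text{ is in the top }L\text{ and }i\text{ has rank }L+1\}.$$
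After the deletion, its product with $w_i(Y_i)$ is independent of $Y_j$. Since $s_j$ is centered, $I_i\le\pi_{ij}:=\mathbb E\,\Pi_{ij}$.

We have $\sum_i\pi_{ij}\le R_j\le\rho$. Also, $\sum_j\pi_{ij}$ is the probability that $i$ has rank $L+1$, which is at most $\rho$ by symmetry within her clone set. Finally, $\sum_{i,j}\Pi_{ij}\le1$, so averaging over $C_i\times C_j$ gives $\pi_{ij}\le16\rho^2$. This proves (4). The left side of (5) is at most $\sum_{i\ne l}\pi_{il}(\|h_i\|^2+\|h_l\|^2)/2\le\rho\|h\|^2$. ∎

### A.2 The Effect of One Move

Assume now that $\kappa\le10^{-3}$, and write $W_i:=\sqrt{G_i}$.

**Lemma 3.** *If $x$ is crowded, then $u_i(\cdot,x_{-i})$ is $\mu$-strongly concave on $\mathcal V$. Its maximizer $b_i$ satisfies*
$$\|b_i-x_0^i\|\le\frac{R_i(b_i,x_{-i})}{2\mu_i\sigma}\le\kappa\sigma.\tag{6}$$
*Every $v\in\mathcal V$ with $u_i(v,x_{-i})\ge u_i(x)$ satisfies*
$$\|v-b_i\|\le\sqrt{2/\mu}\;W_i(x).\tag{7}$$

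*Proof.* By (3) and (C1), the Hessian is at most $(-2\mu_i+\rho/\sigma^2)I\preceq-\mu I$. Optimality of $b_i$ gives $\nabla_iu_i(b_i,x_{-i})\cdot(b_i-x_0^i)\ge0$. Hence $2\mu_i\|b_i-x_0^i\|\le\|\nabla_iR_i(b_i,x_{-i})\|$, and (6) follows from (3) and (C1). Strong concavity gives $u_i(v,x_{-i})\le u_i(b_i,x_{-i})-\frac\mu2\|v-b_i\|^2$, which yields (7). ∎

**Lemma 4.** *Suppose $x,x'\in B$ differ only in the document of $j$, and $u_j(x')\ge u_j(x)$. Then*
$$\sum_{i\ne j}|W_i(x')-W_i(x)|\le60\kappa W_j(x),\qquad\max_{i\ne j}|W_i(x')-W_i(x)|\le240\rho\kappa W_j(x).$$

*Proof.* Let $d:=\|x_j'-x_j\|$. By (7), $d\le2\sqrt{2/\mu}\,W_j(x)$. For $i\ne j$, define
$$\eta_i:=\max_{v\in B_i}\|\nabla_iR_i(v,x'_{-i})-\nabla_iR_i(v,x_{-i})\|.$$
Suppose the maximum is attained at $v_i$, in the unit direction $\nu_i$. Since $\|v_i-x_i\|\le2\sigma$, the function
$$w_i:=e^{-2}(s_{v_i}\cdot\nu_i)\,f_{v_i}/f_{x_i}$$
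takes values in $[-1,1]$. For every $\tilde x$ on the segment from $x$ to $x'$,
$$\nu_i\cdot\nabla_iR_i(v_i,\tilde x_{-i})=e^2\sigma^{-1}\,\mathbb E_{\tilde x}[r_i(Y)w_i(Y_i)].$$
The segment lies in $B$. Differentiating along it using (2), and applying (4), we get
$$\sum_{i\ne j}\eta_i\le4e^2\iota d/\sigma^2,\qquad\eta_i\le16e^2\rho\iota d/\sigma^2.\tag{8}$$

Let $b$ and $b'$ be the best responses of $i$ at $x$ and $x'$, and let $t:=\|b-b'\|$. Both lie in $B_i$ by (6). The function $u_i(\cdot,x'_{-i})-u_i(\cdot,x_{-i})$ is $\eta_i$-Lipschitz on $B_i$. Using strong concavity and (7),
$$\begin{aligned}G_i(x')&\le u_i(b',x_{-i})-u_i(x)+\eta_i\|b'-x_i\|\\&\le G_i(x)-\tfrac\mu2t^2+\eta_i\big(t+\sqrt{2/\mu}\,W_i(x)\big)\\&\le\big(W_i(x)+\eta_i/\sqrt{2\mu}\big)^2.\end{aligned}$$
The same calculation applies with $x$ and $x'$ exchanged, so $|W_i(x')-W_i(x)|\le\eta_i/\sqrt{2\mu}$. Combine this with (8), the bound on $d$, and $8e^2\le60$. ∎

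## Appendix B: Omitted Proofs

### Proof of Observation 1

Almost surely, the initial documents are distinct interior points of $\mathcal V$. Suppose $x$ is a PNE with response $y$ and $m$ winners. Equilibrium utilities are nonnegative. Hence each non-winner publishes her initial document, and each winner is within $\sqrt{p/(\lambda m)}$ of hers.

All winners lie on one sphere centered at $y$. If $m\ge n/2$, then half the initial documents lie in a spherical shell of volume $o(1)$. By the uniform law of large numbers for balls, with high probability no such shell exists. We may thus assume $m<n/2$.

For each non-winner $i$, let $v_i:=(ny-\alpha x_i)/(n-\alpha)$. This is a convex combination of $z$ and the other documents. If $i$ moves to $v_i$, the response becomes exactly $v_i$. These points are distinct and there are more than $n/2$ of them, so some $v_i$ is occupied by at most one document. Moving there gives $i$ attribution at least $1/2$, at a cost below $\lambda\le1/2$. Her current utility is zero, a contradiction. ∎

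### Proof of Theorem 1 and the First Statement of Theorem 3

Write $\operatorname{cost}(x):=\sum_i\mu_i\|x_i-x_0^i\|^2$.

**Part (a).** By Lemma 3, the best-response map is single-valued on $B$, hence continuous, and it maps $B$ into itself. Brouwer's theorem gives a PNE $\bar x\in B$. By (6) and (C1),
$$\operatorname{cost}(\bar x)\le\sum_i\frac{R_i(\bar x)^2}{4\mu\sigma^2}\le\frac{\rho}{4\mu\sigma^2}\le\frac\kappa4.\tag{9}$$
We claim that, for every $x\in X$,
$$\Delta(x):=\sum_i\big[u_i(\bar x_i,x_{-i})-u_i(x)\big]\ge\tfrac12\min\{1,\mu\|x-\bar x\|^2\}.\tag{10}$$

If $\operatorname{cost}(x)>2$, then $\Delta(x)\ge\operatorname{cost}(x)-\operatorname{cost}(\bar x)-1\ge1/2$.

Otherwise, every profile on the segment from $\bar x$ to $x$ has cost at most $2$. Such a profile has at most $2/(\mu\sigma^2)\le2\kappa M$ publishers away, so it is crowded. Let $h:=x-\bar x$. At equilibrium, $\nabla_iu_i(\bar x)\cdot h_i\le0$. Integrating along the segment and using (2), (3), (C1) and (5),
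$$\sum_i\nabla_iu_i(x)\cdot h_i\le\sum_i\Big(-2\mu_i+\frac{\rho+\iota}{\sigma^2}\Big)\|h_i\|^2.$$
Taylor's theorem in the $i$-th document gives
$$u_i(\bar x_i,x_{-i})-u_i(x)\ge-\nabla_iu_i(x)\cdot h_i-\Big(\mu_i+\frac\rho{2\sigma^2}\Big)\|h_i\|^2.$$
Summing, $\Delta(x)\ge\mu(1-\frac52\kappa)\|h\|^2$. This proves (10).

Every CCE has $\mathbb E\Delta\le0$, so it is the point mass at $\bar x$. Every no-regret sequence has $\sum_{t\le T}\Delta(x^{(t)})\le o(T)$. Since $X$ is bounded, (10) gives the stated convergence.

**Part (b).** Let $\Phi:=\sum_iW_i$ and $\Phi_0:=(2\mu\sigma^2)^{-1/2}$. Strong concavity and (3) give
$$G_i(x_0)\le\frac{\|\nabla_iR_i(x_0)\|^2}{2\mu}\le R_i(x_0)^2\Phi_0^2.$$
Hence $\Phi(x_0)\le\Phi_0$ and $W_i(x_0)\le\rho\Phi_0$. We prove by induction that every profile $x$ visited satisfies
$$x\in B\quad\text{and}\quad W_i(x)\le2\rho\Phi_0\ \text{ for all }i.\tag{11}$$

Suppose this holds so far, and let $j$ make a $\theta$-response leading from $x$ to $x'$. By (6), (7) and (11),
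$$\|x'_j-x_0^j\|\le\frac{2\rho}{\mu\sigma}+\kappa\sigma\le3\kappa\sigma,$$
so $x'\in B$. Also $W_j(x')\le\sqrt{1-\theta}\,W_j(x)\le(1-\theta/2)W_j(x)$. Since $60\kappa\le\theta/4$, Lemma 4 gives
$$\Phi(x')\le\Phi(x)-\tfrac\theta4W_j(x).\tag{12}$$

Call $W_j(x)$ the *size* of the move. By (12), the sizes of all moves so far, including this one, sum to at most $4\Phi_0/\theta$. A publisher's own moves do not increase her $W_i$. The second bound in Lemma 4 therefore gives
$$W_i(x')\le\rho\Phi_0+240\rho\kappa\cdot4\Phi_0/\theta\le2\rho\Phi_0.$$
This completes the induction.

Now consider a round that starts at $x$ and whose moves have total size $A$. Each $W_i(x)$ is at most the size of $i$'s first move in the round, plus the absolute changes in $W_i$ caused by the preceding moves of the round. By Lemma 4, $\Phi(x)\le A+60\kappa A\le2A$. By (12), the round multiplies $\Phi$ by at most $1-\theta/8$. Both claims follow, since $G_i\le\Phi^2$, $\Delta\le\sum_iG_i\le\Phi^2$, and (10) holds.

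**Part (c).** Put $\theta:=1000\kappa$. At a profile satisfying (11), all available gains are at most $4\rho^2\Phi_0^2=g$. An $\varepsilon$-better response at such a profile is therefore a $\theta$-response, and the induction above applies. Every move has size greater than $\sqrt\varepsilon$, while the sizes sum to at most $4\Phi_0/\theta$. Hence there are finitely many moves.

**Part (d).** Let $K:=e^4/(\mu\sigma^2)$, so that $K\le e^4\kappa M<M/10$. A best response has nonnegative utility. Thus, if it leaves the mover away at a point $v$, her attribution exceeds $\mu\sigma^2$. By Lemma 1,
$$\text{just after this move, fewer than }K\text{ documents lie within }4\sigma\text{ of }v.\tag{13}$$
If $M=1$ this is impossible, so nobody is away after the first round. Assume $M>1$.

Let $A_m$ be the set of publishers who are away after their turn in round $m$, and let $m\ge2$. Among the documents they choose in that round, take a maximal set $U$ of points at pairwise distances greater than $2\sigma$.

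Every document chosen by a member of $A_m$ is within $2\sigma$ of some $v\in U$. Applying (13) to the last member of $A_m$ to arrive within $2\sigma$ of $v$ shows that there are fewer than $K$ such members. Hence $|A_m|\le K|U|$.

On the other hand, at least $M$ publishers have initial documents within $\sigma$ of each $v\in U$, and these groups are disjoint. By (13), at least $M-K$ members of the group of $v$ were away just after $v$ was chosen. They belong to $A_{m-1}\cup A_m$. Therefore
$$|A_m|\le\frac K{M-K}\big(|A_{m-1}|+|A_m|\big)\le\tfrac19\big(|A_{m-1}|+|A_m|\big).$$
So $|A_m|\le|A_{m-1}|/8$, and the profile enters $B$ within $O(\log n)$ rounds. By (6) it stays there. Lemma 4 then gives (12) and the contraction of $\Phi$ with $\theta=1$, exactly as in part (b).

**Part (e).** Here $\iota=\sqrt\rho$. The welfare bound is (9). For $h:=\bar x-x_0$, inequality (9) also gives $\|h\|\le\sqrt\rho/(2\mu\sigma)$. Along the segment from $x_0$ to $\bar x$, the probability of any event $E$ has derivative $\sigma^{-1}\mathbb E[\mathbf 1_EZ]$, where $Z=\sum_is_i\cdot h_i$. Since $Z$ is centered, this is at most $\mathbb E|Z|/(2\sigma)\le\|h\|/(2\sigma)\le\kappa/4$ in absolute value. ∎

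### Proof of Corollary 1 and the Second Statement of Theorem 3

Partition $\mathcal V$ into $\lceil\sqrt p/\sigma\rceil^p$ equal cubes, each of diameter at most $\sigma$. Each cube contains $\Omega(n\sigma^p)$ initial documents in expectation. In both regimes, $n\sigma^p\ge n^{2/(p+2)}$ for large $n$. A Chernoff bound and a union bound give $M=\Omega(n\sigma^p)$ with high probability. Hence
$$\frac{\sqrt\rho}{\mu\sigma^2}=O\big((n\sigma^{p+4})^{-1/2}\big),\qquad\frac\rho{\mu\sigma^2}=O\big((n\sigma^{p+2})^{-1}\big).\qquad∎$$

### Proof of Theorem 2

All $O(\cdot)$ and $o(\cdot)$ bounds below are deterministic and uniform over publishers, profiles and time.

**Step 1: the feedback rule.** Let $\chi:\mathbb R\to[-1,1]$ be smooth and odd, with $\chi=1$ on $[1/4,\infty)$. Let $\varphi$ be smooth, odd and nondecreasing, with $\varphi=0$ on $[0,3/4]$ and $\varphi(1)=2$. Define
$$F(t_1,t_2):=\big(\chi(t_1-\varphi(t_2)),\ \chi(t_2+\varphi(t_1))\big).$$

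We claim that $F$ has no fixed point with $\|t\|_\infty\ge1/2$. Fixed points lie in $[-1,1]^2$. Since $F$ commutes with a quarter turn, we may suppose $t_1\ge1/2$.

- If $t_2\le3/4$, the first coordinate gives $t_1=1$. The second then gives $t_2=1$, a contradiction.
- If $t_2>3/4$, the second coordinate gives $t_2=1$. The first then gives $t_1=-1$, a contradiction.

By compactness, there is an absolute constant $c_0>0$ such that
$$\|F(t)-t\|_\infty\ge c_0\quad\text{whenever }1/2\le\|t\|_\infty\le2.\tag{14}$$
For $a=1,2$, fix a smooth function $Q_a:\mathbb R^2\to[0,1]$ that equals $(1+F_a)/2$ on $[-3,3]^2$ and vanishes outside $[-4,4]^2$.

**Step 2: the mechanism.** Choose $\delta$ with
$$\max\{\sigma,n^{-1/(p+2)}\}\ll\delta\ll n^{-1/(p+4)},$$
and let $D:=n\delta^p$. Fix distinct interior points $z_1,z_2\in\mathcal V$, and a nonzero smooth function $\psi:\mathbb R^p\to[0,1]$ supported in the unit ball. Put
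$$\psi_a(y):=\psi\Big(\frac{y-z_a}\delta\Big),\qquad P_a(v):=\mathbb E\,\psi_a(v+\sigma\xi),\qquad\beta_a:=n\int_{\mathcal V}P_a,$$
$$\gamma:=\frac1{4\int\psi},\qquad\Sigma:=\frac\gamma{2\mu\delta^2}\int\|\nabla\psi\|^2.$$
The choice of $\delta$ gives
$$\beta_a=(1+o(1))D\int\psi,\qquad1\ll\sqrt D\ll\Sigma\ll D.\tag{15}$$

Define the statistics
$$S_a:=\sum_l\psi_a(Y_l),\qquad\hat\tau_a:=\frac{2(S_a-\beta_a)}\Sigma-1,\qquad\tau(x):=\mathbb E_x\hat\tau,$$
and the scores
$$\tilde r_i:=\frac\gamma D\sum_aQ_a(\hat\tau)\psi_a(Y_i),\qquad r_i:=\tilde r_i+\frac1n\Big(1-\sum_l\tilde r_l\Big).$$
If $\hat\tau\in[-4,4]^2$, then (15) gives $S_1,S_2\le2D\int\psi$ for large $n$. Hence $\sum_l\tilde r_l\le1$ always, and $r$ is an anonymous mechanism.

The generator draws a publisher according to $r(Y)$ and returns her projected embedding. Publishers with the same projected embedding have the same score $r_i$. Argmax attribution therefore gives each publisher exactly $r_i(Y)$ in expectation.

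**Step 3: best responses.** Since $\nabla_{Y_i}\hat\tau=O(1/(\delta\Sigma))$, differentiation gives
$$\nabla_{Y_i}r_i=\frac\gamma D\Big[\sum_aQ_a(\hat\tau)\nabla\psi_a(Y_i)+o(1/\delta)\Big].$$

Call a profile $x$ *admissible* if $\|\tau(x)\|_\infty\le2$. At such a profile, $\operatorname{Var}S_a\le\mathbb ES_a=O(D)=o(\Sigma^2)$. Changing one embedding changes each coordinate of $\hat\tau$ by at most $2/\Sigma$. Thus $\mathbb E\|\hat\tau-\tau(x)\|=o(1)$ under every profile $(v,x_{-i})$. Since $\sigma\ll\delta$,
$$\mathbb E\|\nabla\psi_a(v+\sigma\xi)-\nabla\psi_a(v)\|=O(1/\delta)\,\mathbb E\min\{1,\sigma\|\xi\|/\delta\}=o(1/\delta).$$
It follows that $\nabla P_a=\nabla\psi_a+o(1/\delta)$ and that, for admissible $x$,
$$\nabla_iR_i(v,x_{-i})=\frac\gamma D\Big[\sum_aQ_a(\tau(x))\nabla\psi_a(v)+o(1/\delta)\Big].\tag{16}$$

Let $b$ be any best response of $i$ at an admissible profile $x$, and write $v=x_0^i$. The first-order condition gives $2\mu\|b-v\|\le\|\nabla_iR_i(b,x_{-i})\|$. Hence
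$$\|b-v\|=O(1/(D\delta))=o(\delta).$$
Define
$$\omega_a(v):=\frac{\gamma\|\nabla\psi_a(v)\|^2}{2\mu D\Sigma},$$
so that $0\le\omega_a=O(1/D)$ and $n\int_{\mathcal V}\omega_a=1$. We claim that there is a deterministic function $\operatorname{err}_a$ with
$$\Big|\frac{P_a(b)-P_a(v)}\Sigma-Q_a(\tau(x))\,\omega_a(v)\Big|\le\operatorname{err}_a(v),\qquad n\int_{\mathcal V}\operatorname{err}_a=o(1).\tag{17}$$

Suppose first that $\|v-z_a\|\le3\delta$. Then $b$ is interior, and the other bump vanishes near $b$. By (16),
$$2\mu(b-v)=\frac\gamma D\big[Q_a(\tau(x))\nabla\psi_a(v)+o(1/\delta)\big].$$
On the segment from $v$ to $b$ we have $\nabla P_a=\nabla\psi_a(v)+o(1/\delta)$. We may therefore take $\operatorname{err}_a(v)=o(1/D)$. This region contributes $o(1)$ to $n\int\operatorname{err}_a$.

Suppose next that $\|v-z_a\|>3\delta$. Then $\omega_a(v)=0$, and on the same segment
$$\|\nabla P_a\|=O(1/\delta)\Pr(\|v+\sigma\xi-z_a\|\le2\delta).$$
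We may take $\operatorname{err}_a(v)$ to be $O(1/D)$ times this probability. The event requires $\sigma\|\xi\|>\delta$. By Fubini's theorem, this region contributes $O(\Pr(\sigma\|\xi\|>\delta))=o(1)$. This proves (17).

**Step 4: aggregation.** By (15), (17), and the inequalities of Chebyshev and Markov, the following hold with high probability for $a=1,2$:
$$\sum_iP_a(x_0^i)=\beta_a+o(\Sigma),\qquad\sum_i\omega_a(x_0^i)=1+o(1),\qquad\sum_i\operatorname{err}_a(x_0^i)=o(1),$$
and only $o(n)$ initial documents lie within $3\delta$ of $z_a$. Fix such initial documents.

Give each publisher a label $\ell_i\in[-1,1]^2$. If she has not moved, let $\ell_i=(-1,-1)$. If her document was chosen as a best response at an admissible profile $x'$, let $\ell_i=F(\tau(x'))$. Summing (17) shows that any profile $x$ labeled in this way satisfies
$$\tau_a(x)=\sum_i\omega_a(x_0^i)\,\ell_{i,a}+o(1).\tag{18}$$
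In particular, $x$ is admissible. By induction, (18) holds along all best-response dynamics from $x_0$. The error does not accumulate, because only the latest move of each publisher enters it.

**Step 5: the dynamics avoid the center.** Initially $\tau=(-1,-1)+o(1)$, and each move changes $\tau$ by $o(1)$. Consider a maximal time interval during which $\|\tau\|_\infty\le3/4$. At its start, some coordinate satisfies $|\tau_a|\ge3/4-o(1)$. Suppose $\tau_a>0$; the other case is symmetric.

During the interval, $F_a(\tau)=\chi(\tau_a)$, which equals $1$ as long as $\tau_a\ge1/4$. While this is so, every move sets the mover's label $\ell_{i,a}$ to its largest possible value, and the sum in (18) cannot decrease. By induction, $\tau_a\ge3/4-o(1)$ throughout the interval. Hence
$$1/2\le\|\tau\|_\infty\le2\quad\text{at all times.}\tag{19}$$

**Step 6: conclusion.** By continuity, (19) also holds at every limit point. If a PNE $x$ satisfied (19), we could give every publisher the label $F(\tau(x))$. Then (18) would give $\tau(x)=F(\tau(x))+o(1)$, contradicting (14). This proves (a).

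For (b), let $x$ be the profile at the end of a round. Every label equals $F(\tau(x'))$ for some profile $x'$ of that round. By (14), (18) and (19), some such $x'$ and some $a$ satisfy
$$|F_a(\tau(x'))-F_a(\tau(x))|\ge c_0-o(1).$$
At any profile visited, the response lies within $\delta$ of $z_a$ with probability
$$\frac\gamma D\,\mathbb E[Q_a(\hat\tau)S_a]+O\Big(\frac1n\sum_i\Pr(\|Y_i-z_a\|\le\delta)\Big)=\tfrac14Q_a(\tau)+o(1).$$
The first term is evaluated using (15) and the concentration of $\hat\tau$. The second is $o(1)$ because edits have length $o(\delta)$, $\sigma\ll\delta$, and only $o(n)$ initial documents lie within $3\delta$ of $z_a$. This probability thus varies by at least $c_0/8-o(1)$ during the round, and we may take $c=c_0/10$. ∎

### Proof of Corollary 2

The mechanism above does not use the question. For a profile of strategies, define $\tau:=\mathbb E\hat\tau$, now also averaging over the initial documents. The embeddings remain independent across publishers, so Step 3 applies to each realization of a publisher's own initial document. Integrating (17) over that document gives
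$$\tau_a=\frac1n\sum_i\ell_{i,a}+o(1)$$
in place of (18). Step 5 and the proof of (b) in Step 6 now apply with the weights $1/n$. ∎
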